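# Graph Neural Networks Can Need Uncomputably Many Layers to Count Substructures Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing graph neural networks (GNNs) cannot count most patterns on arbitrary graphs, yet they do well on molecules. Pellizzoni et al. (2025) explain this through $(\ell,k)$-identifiability, a condition under which $\ell$ layers count all patterns of radius $k$, whatever the size of the graph. On their datasets, $\ell=k+2$ identifies nearly all nodes. We show that no such bound can be computed from the rules that generate a family of graphs. Our families consist of connected node-labeled cacti of maximum degree four, assembled from a finite vocabulary of 4-cycles and edges, and color refinement eventually separates all nodes of every member. It is undecidable whether such a family is $(\ell,2)$-identifiable for some $\ell$. Moreover, there is one fixed family on which it is undecidable whether a given labeled path can be counted at fixed depth, and the depth needed by the countable paths has no computable bound in their length. The lower bounds hold for every width and readout. They concern exact counting on graphs of unbounded size: on members with at most $n$ nodes, $O(\log n)$ layers count any fixed connected pattern, and this order is tight.

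## 1 Introduction

The patterns that message passing GNNs can count on all graphs are well understood. They are those whose homomorphic images are all forests, and they can be recognized in polynomial time (Arvind et al., 2020; Lanzinger & Barceló, 2024; Zhang et al., 2024). This excludes every pattern with a cycle, although trained networks count rings in molecules accurately.

Pellizzoni et al. (2025) account for this by restricting the target graphs. They call a set of graphs $(\ell,k)$-identifiable if the color of a node after $\ell$ refinement rounds determines its ego-net of radius $k$. On such a set, $\ell$ layers count all patterns of radius $k$. For bounded degree, their bounds on the parameter count and sample complexity do not depend on the graph size. For tree patterns they give a second sufficient condition, quite-colorfulness, and ask why some patterns that violate it can still be counted.

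Their conditions are checked on finite datasets. A guarantee that is independent of the graph size matters most for infinite families, such as all graphs assembled from a list of rings and bonds under valence rules. These families are tree-like, and on trees $\ell=k$ suffices. It is therefore natural to seek a bound on $\ell$ in terms of the list, and an extension of quite-colorfulness that recognizes all countable tree patterns. We prove that there is no computable bound and no decidable extension.

Table 1: Exact counting of a connected labeled pattern $P$ at fixed depth.

| Target graphs | Deciding whether $P$ is countable | Layers needed if it is |
|---|---|---|
| Forests | always countable | at most the radius of $P$ |
| All graphs | polynomial time | at most $\lvert V_P\rvert$ |
| One fixed family of cacti (Theorem 3) | undecidable, even for paths | no computable bound in $\lvert V_P\rvert$ |

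All our results use finitely described families of connected labeled cacti of maximum degree four. We prove the following.

(1) Each tiling system yields a family whose identifiability depth, for ego-nets of radius two, is within one of the largest radius that the system can tile. Identifiability is thus undecidable (Theorem 1).

(2) On these families, identifiability is also necessary for counting all labeled 4-cycles at fixed depth, whatever the readout. The depth needed has no computable bound in the size of the vocabulary (Theorem 2).

(3) On one fixed family, countability of labeled paths is undecidable, and their counting depth has no computable bound (Theorem 3).

A single cactus is too thin to contain a tiling. The idea behind our results is that two cacti with the same colors can jointly contain one. The rings of the first check the black squares of a checkerboard, and the rings of the second check the white squares.

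### 1.1 Related work

**Subgraph counting and GNNs** Chen et al. (2020) proved that message passing cannot count general patterns. The characterizations cited above concern all graphs, where Lanzinger & Barceló (2024) also study counting by a sum readout. For restricted inputs, Coste et al. (2026) show that color refinement distinguishes connected rooted outerplanar graphs. Rybicki et al. (2026) show that, for almost every graph, one node color after four rounds identifies the graph. Color refinement also identifies every graph in our families, so our obstruction is one of depth alone.

**Depth lower bounds** Distinguishing universal covers can take $(2-o(1))n$ rounds (Krebs & Verbitsky, 2015), and stabilization can take $n-1$ rounds (Kiefer & McKay, 2020). Loukas (2020) proves trade-offs between depth and width. These bounds grow with the target graph. Our main bounds concern cases in which a constant depth works on the whole family, and show how large that constant can be.

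**Undecidability** We use the domino theorem of Berger (1966) and a standard encoding of computations by tilings, in the style of Robinson (1971) and Gurevich & Koryakov (1972). Such encodings give undecidability for constant-time distributed computation (Naor & Stockmeyer, 1995) and for satisfiability of certain GNNs (Soeteman et al., 2026). There the input graphs may themselves be grids. Closest in spirit is the work of Kuijer et al. (2025) on separating formulas with counting by formulas without it. They encode a computation in two structures that a bisimulation keeps synchronized.

Two further ideas come from statistical physics: replacing a lattice by a cactus, and cancelling the boundary of the cactus by subtraction (Bethe, 1935; Gujrati, 1995).

## 2 Preliminaries

Graphs are simple and node-labeled, and finite unless stated otherwise. Maps between graphs preserve labels. The ego-net $\mathrm{EGO}^k_u(G)$ is the subgraph induced by the nodes within distance $k$ of $u$, rooted at $u$. A function of $(G,u)$ is *$k$-local* if it depends only on the isomorphism type of this ego-net. The *star* of a node is its label together with the multiset of its neighbors' labels.

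Patterns are connected and have a designated root. We write $\mathrm{sub}(P,G)$ for the number of injective homomorphisms from $P$ to $G$, and $\mathrm{sub}(P,G,u)$ for the number that send the root to $u$.

**The Weisfeiler–Leman algorithm** The color $\mathrm{WL}^0(G,u)$ is the label of $u$. The color $\mathrm{WL}^{\ell+1}(G,u)$ consists of $\mathrm{WL}^\ell(G,u)$ and the multiset of the round-$\ell$ colors of its neighbors. It carries the same information as the universal cover truncated at depth $\ell$ (Krebs & Verbitsky, 2015), and it is $\ell$-local. Let $h_\ell(G)$ be the histogram of round-$\ell$ colors. A set $\mathcal G$ is *$(\ell,k)$-identifiable* if, for all $G,H\in\mathcal G$ and all nodes $u,v$,
$$\mathrm{WL}^\ell(G,u)=\mathrm{WL}^\ell(H,v)\implies \mathrm{EGO}^k_u(G)\simeq\mathrm{EGO}^k_v(H).$$

**Graph neural networks** Define $\mathrm{depth}(P,\mathcal G)$ as the least $\ell$ such that $h_\ell(G)$ determines $\mathrm{sub}(P,G)$ on $\mathcal G$, and as $\infty$ if there is none. The output of an $\ell$-layer GNN is a function of $h_\ell(G)$, for every width and every permutation-invariant readout (Morris et al., 2019; Xu et al., 2019). Hence exact counting needs at least $\mathrm{depth}(P,\mathcal G)$ layers.

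All our upper bounds show the stronger statement that $\mathrm{WL}^\ell(G,u)$ determines $\mathrm{sub}(P,G,u)$. Our families have finitely many colors in each round, so the construction of Pellizzoni et al. (2025, Theorem 2) then gives an $\ell$-layer GNN with sum readout.

**Definition 1.** *A vocabulary consists of a finite list of labeled cycles (rings), a finite list of labeled edges (bonds), and a finite list of stars. A molecule is a connected graph with at least one edge in which every block is a listed ring or bond, and every node has a listed star.*

Here a block is a bridge or a maximal 2-connected subgraph. Molecules are thus cacti, and have treewidth at most two.

**Tiling systems** A *square* is a set $z+\{0,1\}^2\subseteq\mathbb Z^2$. Its *shade* is black if $z_1+z_2$ is even, and white otherwise. A tiling system $\mathcal T=(A,W)$ consists of a finite nonempty alphabet $A$ and a set $W$ of maps $\{0,1\}^2\to A$. For $D\subseteq\mathbb Z^2$, a map $x:D\to A$ is *legal* if its restriction to each square contained in $D$ is a translate of a member of $W$. Put
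$$D_r=\{p\in\mathbb Z^2:\|p\|_1\le r\},\qquad \rho(\mathcal T)=\sup\{r: D_r\text{ has a legal labeling}\}.$$
By König's lemma, $\rho(\mathcal T)=\infty$ exactly when $\mathbb Z^2$ has a legal labeling. This property of $\mathcal T$ is undecidable (Berger, 1966).

## 3 Molecules from tiling systems

Fix $\mathcal T=(A,W)$. We use *grid labels* $(z,a)\in\mathbb Z_4^2\times A$ and three *linker labels* $*_0,*_1,*_2$. The *kind* of $(z,a)$ is $z$. Each linker label is its own kind.

**Definition 2.** *The vocabulary $\mathcal V_{\mathcal T}$ lists:*

- *for each $z\in\mathbb Z_4^2$ and $w\in W$, the 4-cycle around $\{0,1\}^2$ in which $s$ has label $(z+s,w(s))$;*
- *every edge with at least one linker label;*
- *every star with at most four leaves whose nodes have pairwise distinct kinds.*

*We denote its set of molecules by $\mathcal M_{\mathcal T}$.*

The labels of a ring determine $z$. We give the ring the shade indicated by the parity of $z_1+z_2$.

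Let $u$ be a node of kind $z$ on a ring. Its grid-labeled neighbors are joined to it by ring edges, so they have distinct kinds $z+d$, with *directions* $d\in\{\pm e_1,\pm e_2\}$. We write $u\cdot d$ for the neighbor in direction $d$, and extend this notation to words of directions.

A *corner* at $u$ is a pair $\{d,e\}$ of perpendicular directions. It has the shade of the square $\{z,z+d,z+e,z+d+e\}$. Two opposite corners are black, and the other two are white. Each ring through $u$ occupies a corner. Two rings through $u$ share no edge, so they occupy opposite corners. This gives three facts.

**(F1)** The node $u$ lies on one ring, or on two rings of the same shade. We call this the shade of $u$. In the second case we call $u$ *full*, and all its edges are ring edges.

**(F2)** A corner at $u$ is occupied exactly when it has the shade of $u$ and both its directions are present.

**(F3)** The two ends of a ring edge have the same shade.

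The star of a node shows whether it lies on zero, one or two rings. If it lies on one, the star also shows its shade. Call two nodes *opposed* if one is black and the other is white. Opposed nodes with the same star must therefore both be full.

**Proposition 1.** *Let $G,H\in\mathcal M_{\mathcal T}$, $\ell\ge1$, and $\mathrm{WL}^\ell(G,u)=\mathrm{WL}^\ell(H,v)$.*

*(a) If $u,v$ are not opposed, then $\mathrm{EGO}^\ell_u(G)\simeq\mathrm{EGO}^\ell_v(H)$.*

*(b) If they are opposed, then all nodes within distance $\ell-1$ of $u$ are full. Moreover, if $z$ is the kind of $u$, there is a legal $x:D_\ell\to A$ such that $u\cdot\alpha$ has label $(z+p,x(p))$ for every word $\alpha$ of at most $\ell$ directions with sum $p$.*

As a consequence, every $\mathcal M_{\mathcal T}$ looks benign by the usual measures of expressivity.

**Proposition 2.** *For every tiling system $\mathcal T$:*

*(a) For $\ell\ge1$ and each $G\in\mathcal M_{\mathcal T}$, all but a fraction $3^{-\lfloor\ell/2\rfloor}$ of the nodes have a round-$\ell$ color that determines their radius-$\ell$ ego-net within $\mathcal M_{\mathcal T}$.*

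*(b) The molecules with at most $n$ nodes are $(\ell,k)$-identifiable whenever $\ell\ge\max\{k,\,2\log_3n+2\}$.*

*(c) In every molecule, color refinement eventually gives all nodes distinct colors.*

By (c), every molecule is WL-amenable, meaning that color refinement distinguishes it from every non-isomorphic graph (Arvind et al., 2017). Also, every subgraph isomorphism from a tree is quite-colorful with respect to the stable colors.

## 4 Identifiability is undecidable

Proposition 1 extracts a tiling from two confusable nodes. For the converse, we unfold a labeling $x:\mathbb Z^2\to A$ into two infinite cacti.

Fix a shade $\sigma\in\{\mathsf b,\mathsf w\}$. Each point of $\mathbb Z^2$ lies in two squares of shade $\sigma$. These squares form a connected 4-regular graph whose edges are the points. Let $\mathbb T_\sigma$ be its universal cover, a 4-regular tree. Replace each vertex of $\mathbb T_\sigma$ by a copy of the 4-cycle around its square, and glue adjacent copies at their common point. Call the result $C_\sigma$, and let $\pi:C_\sigma\to\mathbb Z^2$ be the projection. A node above $p$ receives the label $(p\bmod4,\,x(p))$.

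The only cycles of $C_\sigma$ are these 4-cycles. The rooted graph $(C_\sigma,u)$ depends, up to isomorphism, only on $\sigma$ and $\pi(u)$. Every grid edge lies in exactly one square of each shade, so $\pi$ is a locally bijective homomorphism onto the labeled grid. Such maps preserve WL colors. Thus, for all $\ell$,
$$\pi(u)=\pi(v)\implies \mathrm{WL}^\ell(C_{\mathsf b},u)=\mathrm{WL}^\ell(C_{\mathsf w},v).\tag{1}$$

**Theorem 1.** *Let $k\ge2$. The family $\mathcal M_{\mathcal T}$ is $(\ell,k)$-identifiable if $\ell\ge\max\{k,\rho(\mathcal T)+1\}$, and it is not if $1\le\ell<\rho(\mathcal T)$. Hence it is undecidable, given $\mathcal V_{\mathcal T}$, whether $\mathcal M_{\mathcal T}$ is $(\ell,2)$-identifiable for some $\ell$.*

Proposition 2(a) holds whether or not $\mathcal T$ tiles the plane. A rapidly vanishing fraction of unidentified nodes therefore does not imply that any fixed depth identifies all of them.

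## 5 Lower bounds for arbitrary readouts

Theorem 1 does not yet bound the depth of graph-level counting. A finite part of $C_\sigma$ has a large boundary that reveals $\sigma$, and a readout could use this information. We need connected molecules whose entire histograms agree.

Let $P$ have only grid labels, and let $\ell\ge|V_P|$. A *piece* is obtained from a molecule whose blocks are all rings by attaching two paths of $3\ell$ new nodes to every node that is not full. Read away from that node, the *outgoing tail* has labels $(*_0*_1*_2)^\ell$ and the *incoming tail* has labels $(*_2*_1*_0)^\ell$. Pieces are molecules.

Let $\mathrm{Lin}(P,\ell)$ be the following system over $\mathbb Q$, with an unknown $\gamma$ and an unknown $g(c)$ for each color $c$:
$$\mathrm{sub}(P,B)=\gamma+\sum_{u\in V_B}g\big(\mathrm{WL}^\ell(B,u)\big)\quad\text{for all pieces $B$ with at most $9^{\ell+1}$ rings.}$$
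This system is finite and can be computed from $\mathcal T$, $P$ and $\ell$. Its solvability is therefore decidable.

Given a legal $x:\mathbb Z^2\to A$, put $s_\sigma(p)=\mathrm{sub}(P,C_\sigma,u)$ for any $u$ above $p$. For $N$ a multiple of four, let $Q_N=\{0,\dots,N-1\}^2$ and
$$\Delta_N=\sum_{p\in Q_N}\big(s_{\mathsf b}(p)-s_{\mathsf w}(p)\big).$$
We say that $x$ *unbalances* $P$ if $\Delta_N$ is not $O(N)$. We call $x$ *periodic* if it is invariant under $N\mathbb Z^2$ for some $N\ge1$.

**Proposition 3.** *Let $P$ have only grid labels, and let $\ell\ge|V_P|$.*

*(a) If $\mathrm{depth}(P,\mathcal M_{\mathcal T})\le\ell$, then $\mathrm{Lin}(P,\ell)$ is solvable.*

*(b) If a legal labeling of the plane unbalances $P$, then $\mathrm{Lin}(P,\ell)$ is unsolvable.*

*(c) If that labeling is periodic, there are two molecules with $O(\ell\,9^\ell)$ nodes that have the same $h_\ell$ and different counts of $P$. The implied constant depends only on the period.*

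This makes the sufficient condition of Pellizzoni et al. (2025) necessary on our families, and carries the lower bound over to all readouts.

**Theorem 2.** *For every tiling system $\mathcal T$, the following are equivalent:*

*(i) $\rho(\mathcal T)<\infty$;*

*(ii) for every $k$, the family $\mathcal M_{\mathcal T}$ is $(\ell,k)$-identifiable for some $\ell$;*

*(iii) every connected pattern has finite depth on $\mathcal M_{\mathcal T}$;*

*(iv) every ring of $\mathcal V_{\mathcal T}$ has finite depth on $\mathcal M_{\mathcal T}$.*

*Moreover, for every computable $b:\mathbb N\to\mathbb N$, some $\mathcal T$ satisfying these conditions has a ring $P$ with $\mathrm{depth}(P,\mathcal M_{\mathcal T})>b(|\mathcal V_{\mathcal T}|)$, where $|\mathcal V_{\mathcal T}|$ is the encoding length of the vocabulary.*

## 6 Tree patterns on a fixed family

We now fix the vocabulary and vary the pattern. Our patterns are paths that walk once around a square and then spell the input of a Turing machine. Such a walk intersects itself in one unfolding and is injective in the other.

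**Theorem 3.** *There is a tiling system $\mathcal T$ such that $\mathcal M=\mathcal M_{\mathcal T}$ has the following properties.*

*(a) It is undecidable whether a given labeled path $P$ has $\mathrm{depth}(P,\mathcal M)<\infty$.*

*(b) For every computable $b:\mathbb N\to\mathbb N$, there is a labeled path $P$ that a fixed-depth GNN with sum readout counts exactly on $\mathcal M$, but with $\mathrm{depth}(P,\mathcal M)>b(|V_P|)$.*

*(c) Some labeled path has depth $\Theta(\log n)$ on the members of $\mathcal M$ with at most $n$ nodes.*

**Comparison with previous work** Quite-colorfulness of a tree pattern is a decidable sufficient condition for counting. By (a), every decidable sufficient condition misses some path that is countable on $\mathcal M$. By (b), no computable function of the pattern bounds the depth of all the countable ones.

**More expressive models** Suppose each node receives its shade as an extra label. The shade can be read from the labeled 4-cycles through the node, so it is a substructure feature of the sort used by Bouritsas et al. (2022). Nodes with equal colors are then never opposed. By Proposition 1(a), $k$ layers now count every pattern of radius $k\ge1$. One local feature thus reduces a depth with no computable bound to the radius of the pattern, although plain color refinement already distinguishes all the graphs.

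## 7 Discussion and conclusions

The depth in the guarantees of Pellizzoni et al. (2025) cannot be bounded effectively in terms of a finite description of the target graphs and the pattern. Bounded degree, bounded ring size, treewidth two and WL-amenability do not suffice, even together. Treewidth two is the smallest possible, since forests are $(k,k)$-identifiable.

Our vocabularies are synthetic, and our lower bounds concern exact counting. By Proposition 2, the graphs that defeat $\ell$ layers on a fixed pattern are exponentially large in $\ell$. The results are thus consistent with good accuracy on chemical benchmarks. We leave open whether identifiability is decidable for maximum degree three, or for molecules whose blocks form a chain.

## A Proofs

### A.1 Section 3

Assume the hypotheses of Proposition 1. The neighbors of any node have distinct labels. Hence, by induction, every walk $u=u_0,\dots,u_j$ with $j\le\ell$ has a unique *copy* $v=v_0,\dots,v_j$ with the same labels, and
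$$\mathrm{WL}^{\ell-i}(G,u_i)=\mathrm{WL}^{\ell-i}(H,v_i).$$
In particular, $u_i$ and $v_i$ have the same star when $i<\ell$.

**Lemma 1.** *For $i\le\min\{j,\ell-1\}$, the nodes $u_i,v_i$ are opposed if and only if $u,v$ are opposed.*

*Proof.* If $u_i,v_i$ are opposed, they are both full, because they have the same star. All their edges are then ring edges. By (F3), the preceding and following pairs on the walks are also opposed. Apply this repeatedly in either direction. ∎

*Proof of Proposition 1(a).* Consider two moves on walks. A *cancellation* replaces $a,b,a$ by $a$. A *flip* replaces $a,b,c$ by $a,b',c$, where $abcb'$ is a ring. Neither increases the length.

We claim that all walks between two given nodes can be reduced to one fixed shortest path by these moves. If a walk repeats a node, a shortest closed subwalk is a backtrack or a ring. A cancellation removes the former, and a flip followed by two cancellations removes the latter. So the walk reduces to a path. All paths between the two nodes cross the same blocks, with the same entry and exit nodes. Within a ring, an arc of length three reduces to the remaining edge by a flip and a cancellation, and two arcs of length two differ by a flip. This proves the claim.

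Next, a move on a walk of length at most $\ell$ from $u$ does not change the endpoint of its copy. For cancellations, this holds because neighbors have distinct labels. A flip starts at some $u_i$ with $i\le\ell-2$ and uses an occupied corner $\{d,e\}$. The node $v_i$ has the same star as $u_i$ and, by Lemma 1, the same shade. By (F2), that corner is also occupied at $v_i$. Hence $v_i\cdot de=v_i\cdot ed$, and the two copies agree from there on.

For $y$ within distance $\ell$ of $u$, let $\phi(y)$ be the endpoint of the copy of any walk of length at most $\ell$ from $u$ to $y$. We have shown that $\phi$ is well defined. It preserves labels and the root, and the same construction from $H$ to $G$ gives its inverse. Molecules in $\mathcal M_{\mathcal T}$ are bipartite, so every edge of either ego-net has an endpoint within distance $\ell-1$ of the root. It is therefore the last edge of a walk of length at most $\ell$. Thus $\phi$ and its inverse preserve edges. ∎

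*Proof of Proposition 1(b).* By Lemma 1, each walk of length less than $\ell$ and its copy end at opposed nodes, which are full. So every word $\alpha$ of at most $\ell$ directions can be followed from both $u$ and $v$. The two walks are copies of each other. Let $\lambda(\alpha)$ be their common final label.

Deleting consecutive directions $d,-d$ does not change $\lambda$. Now let $\alpha=\beta\,de\,\beta'$, with $d,e$ perpendicular. The nodes $u\cdot\beta$ and $v\cdot\beta$ are full and have different shades, so the corner $\{d,e\}$ is occupied at one of them. In that graph, $\beta\,de\,\beta'$ and $\beta\,ed\,\beta'$ lead to the same node. Hence exchanging $d$ and $e$ does not change $\lambda$ either.

These operations turn any word into the shortest word with the same sum that has its horizontal steps first. Thus $\lambda(\alpha)$ depends only on the sum $p$, and has the form $(z+p,x(p))$ for some $x:D_\ell\to A$.

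Every square contained in $D_\ell$ has a point $p$ with $\|p\|_1\le\ell-2$. Follow a shortest word with sum $p$. As above, the corner corresponding to the square is occupied in one of the two graphs. The ring occupying it is listed in the vocabulary, so $x$ is legal on this square. ∎

*Proof of Proposition 2.* Let $S_j$ be the set of nodes $u$ of $G$ such that all nodes at distance less than $j$ from $u$ are full. Then $V_G=S_0\supseteq S_1\supseteq\cdots$.

Suppose that $m$ rings lie entirely in $S_j$. The nodes shared by two of them correspond to the edges of a forest on these rings, so there are at most $m$ such nodes. The rings therefore cover at least $3m$ nodes. Every node of $S_{j+2}$ lies on two of these rings. Hence $|S_{j+2}|\le m\le|S_j|/3$, and
$$|S_\ell|\le3^{-\lfloor\ell/2\rfloor}|V_G|.$$
By Proposition 1, the round-$\ell$ color of a node outside $S_\ell$ determines its radius-$\ell$ ego-net. This proves (a). If $|V_G|\le n$ and $\ell\ge2\log_3n+2$, then $S_\ell$ is empty, which proves (b).

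For (c), suppose that $u,v\in V_G$ have equal colors in all rounds. By (b) with $k=|V_G|$, some automorphism maps $u$ to $v$. It fixes the center of the block-cut tree, which is a cut node or a block. The nodes of a block have distinct labels, so in either case it fixes a node. An automorphism that fixes a node also fixes its neighbors, as their labels are distinct. It is therefore the identity, and $u=v$. ∎

### A.2 Section 4

*Proof of Theorem 1.* If $\ell>\rho(\mathcal T)$, Proposition 1(b) shows that nodes with equal round-$\ell$ colors are never opposed. Proposition 1(a) then gives identifiability for all $k\le\ell$.

If $1\le\ell<\rho(\mathcal T)$, extend a legal labeling of $D_{\ell+1}$ arbitrarily to the plane. Choose $u_\sigma\in C_\sigma$ above the origin. Let $G_\sigma$ be the union of the 4-cycles of $C_\sigma$ that contain a node within distance $\ell-1$ of $u_\sigma$. These cycles project into $D_{\ell+1}$, so $G_\sigma$ is a molecule. It contains all walks of length at most $\ell$ from $u_\sigma$. By (1), the roots of $G_{\mathsf b}$ and $G_{\mathsf w}$ have the same round-$\ell$ color. For $k\ge2$, the ego-net of $u_{\mathsf b}$ contains a black ring, while $G_{\mathsf w}$ contains none.

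Thus $\mathcal M_{\mathcal T}$ is $(\ell,2)$-identifiable for some $\ell$ exactly when $\rho(\mathcal T)<\infty$. Berger's theorem completes the proof. ∎

### A.3 Section 5

**Lemma 2.** *Let $P$ have only grid labels. There is a vector $\delta$, depending only on $\ell$, such that for all pieces $B_1,\dots,B_m$ with $m\ge1$, some molecule $J$ with $\sum_i|V_{B_i}|$ nodes satisfies*
$$h_\ell(J)=\sum_i h_\ell(B_i)+(m-1)\delta,\qquad \mathrm{sub}(P,J)=\sum_i\mathrm{sub}(P,B_i).$$

*Proof.* The rings of a piece form a finite tree, so some ring node is not full. Every piece therefore has tails of both types. Take disjoint copies of the pieces. For each $i<m$, join the end of an outgoing tail of $B_i$ to the end of an incoming tail of $B_{i+1}$. The labels across the new edge read $*_1,*_2,*_0,*_1$, so the result $J$ is a molecule.

A new edge affects only the colors of nodes within distance $\ell-1$ of its ends. Their radius-$\ell$ ego-nets lie inside the two tails, both before and after joining. Different joins use different tails, so each changes the histogram by the same vector $\delta$. Finally, $P$ is connected and has no linker label, so each occurrence lies in one piece. ∎

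Fix a legal $x:\mathbb Z^2\to A$ and a shade $\sigma$. Let $r$ be a ring of $C_\sigma$, let $v$ be a node of $r$, and write $r^v$ for the other ring through $v$. The *branch* $T(v,r)$ consists of the rings on $r$'s side of $v$ within distance $2\ell$ of $r$ in $\mathbb T_\sigma$. Both tails are attached at each of its nodes, other than $v$, that lies on only one of these rings. Such nodes have graph distance at least $2\ell+1$ from $v$. Define
$$B_v=T(v,r)\cup T(v,r^v),\qquad B_r=r\cup\bigcup_{v\in r}T(v,r^v).$$
A branch has $(3^{2\ell+1}-1)/2$ rings, so these are pieces with at most $9^{\ell+1}$ rings. Their isomorphism types depend only on $\sigma$ and the projections $p=\pi(v)$ and $q=\pi(r)$. We therefore write $B_{p,\sigma}$ and $B_q$.

Let $Q_N^\sigma$ be the set of the $N^2/2$ squares of shade $\sigma$ whose lower-left point is in $Q_N$.

**Lemma 3.** *Let $f$ be a real-valued $\ell$-local function. Put $F(B)=\sum_{y\in V_B}f(B,y)$, and put $f_\sigma(p)=f(C_\sigma,v)$ for $v$ above $p$. Then, for multiples $N$ of four,*
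$$\sum_{q\in Q_N^\sigma}F(B_q)-\sum_{p\in Q_N}F(B_{p,\sigma})=\sum_{p\in Q_N}f_\sigma(p)+O(N).\tag{2}$$
*The error term is zero if $x$ is invariant under $N\mathbb Z^2$.*

*Proof.* The branch $T(v,r)$ occurs in both $B_v$ and $B_{r^v}$. Consider a node $y$ of this branch. If its distance from $v$ is at least $\ell$, its radius-$\ell$ ego-net lies inside the branch. Otherwise that ego-net lies within distance $2\ell$ of $v$, where both pieces coincide with $C_\sigma$. So $f$ takes the same value at $y$ in both pieces, and at $y=v$ this value is $f_\sigma(\pi(v))$.

Let $\Phi(p,q)$ be the sum of these common values over all $y\ne v$ in the branch, where $p=\pi(v)$ and $q=\pi(r)$. Write $q^p$ for the other square of shade $\sigma$ containing $p$. Then
$$F(B_{p,\sigma})=f_\sigma(p)+\Phi(p,q)+\Phi(p,q^p),\qquad F(B_q)=\sum_{p\in q}\big(f_\sigma(p)+\Phi(p,q^p)\big).$$

Give each incidence $p\in q$, with $q$ of shade $\sigma$, the weight $f_\sigma(p)+\Phi(p,q^p)$. The incidences with $q\in Q_N^\sigma$ have total weight $\sum_qF(B_q)$. Those with $p\in Q_N$ have total weight $\sum_p\big(F(B_{p,\sigma})+f_\sigma(p)\big)$.

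These two sets of incidences differ in $O(N)$ elements. The weights take finitely many values, since there are finitely many pieces of the given size. This proves (2). If $x$ is invariant under $N\mathbb Z^2$, so are the weights. Both sets contain exactly one representative of each incidence modulo $N\mathbb Z^2$, so their total weights are equal. ∎

*Proof of Proposition 3.* (a) If the system is unsolvable, linear algebra gives integers $c_B$ with
$$\sum_Bc_B=0,\qquad\sum_Bc_B\,h_\ell(B)=0,\qquad\sum_Bc_B\,\mathrm{sub}(P,B)\ne0.$$
Form one list containing $c_B$ copies of each $B$ with $c_B>0$, and another containing $-c_B$ copies of each $B$ with $c_B<0$. The lists are nonempty and have equal length. Lemma 2 turns them into two molecules with the same $h_\ell$ and different counts. Hence the depth exceeds $\ell$.

(b) Suppose that $(\gamma,g)$ is a solution, with $g=0$ on colors that do not occur in the system. Apply Lemma 3 to
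$$f(G,u)=\mathrm{sub}(P,G,u)-g\big(\mathrm{WL}^\ell(G,u)\big).$$
This function is $\ell$-local, and $F(B)=\gamma$ for every piece in (2). For both shades we obtain
$$\sum_{p\in Q_N}f_\sigma(p)=-\gamma N^2/2+O(N).$$
Subtract the two equations. The terms involving $g$ cancel by (1), leaving $\Delta_N=O(N)$. This is a contradiction.

(c) Choose a period $N$ divisible by four. Then $\Delta_N\ne0$, since otherwise periodicity would give $\Delta_{N'}=O(N')$. Let $L_1$ list the pieces $B_q$ for $q\in Q_N^{\mathsf b}$ and $B_{p,\mathsf w}$ for $p\in Q_N$. Define $L_2$ by exchanging the shades. Both lists have $3N^2/2$ members. By the exact form of (2), every $\ell$-local $f$ satisfies
$$\sum_{B\in L_1}F(B)-\sum_{B\in L_2}F(B)=\sum_{p\in Q_N}\big(f_{\mathsf b}(p)-f_{\mathsf w}(p)\big).$$
The right side is zero when $f$ is the indicator of a round-$\ell$ color, by (1). It equals $\Delta_N$ when $f$ is the rooted count of $P$. Apply Lemma 2 to both lists, and note that each piece has $O(\ell\,9^\ell)$ nodes. ∎

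*Proof of Theorem 2.* Theorem 1 gives (i)$\Rightarrow$(ii). Rooted counts are local, which gives (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) is immediate.

Suppose that (i) fails, and fix a legal labeling of the plane. Each black square carries one of finitely many rings. So there are a black ring $P$ and a constant $c>0$ such that, for infinitely many multiples $N$ of four, at least $cN^2$ squares in $Q_N^{\mathsf b}$ carry $P$. Root $P$ at its lower-left node. Since $C_{\mathsf w}$ has no black ring, $\Delta_N\ge cN^2$ for these $N$. By Proposition 3(b), $\mathrm{Lin}(P,\ell)$ is unsolvable for every $\ell\ge4$. By Proposition 3(a), condition (iv) fails.

Finally, suppose that a computable $b$ bounds the depths of all rings whenever (i) holds. Given $\mathcal T$, set $\ell=\max\{4,b(|\mathcal V_{\mathcal T}|)\}$ and test whether $\mathrm{Lin}(P,\ell)$ is solvable for every ring $P$. If (i) holds, the test succeeds by Proposition 3(a). Otherwise it fails by the preceding paragraph. This decides (i), contrary to Berger's theorem. ∎

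### A.4 Section 6

There exist two disjoint recursively enumerable sets such that no decidable set contains one and avoids the other (Rogers, 1967). Fix a deterministic Turing machine $M$ whose sets $\mathrm{Acc}$ and $\mathrm{Rej}$ of accepted and rejected nonempty binary inputs form such a pair. We may assume that $M$ has one tape, infinite to the right, and never moves left of its first cell.

Let $A_0$ consist of the tape symbols, the *heads* (pairs of a state and a tape symbol), a fresh blank $\circ$, a wall $\#$, and a separator $\ominus$. With time running upward, impose the following rules on $y:\mathbb Z^2\to A_0$.

1. Of two horizontally adjacent symbols, both or neither are $\ominus$.
2. The right neighbor of $\circ$ is $\circ$ or $\#$.
3. No head is in the rejecting state or is about to move onto a wall.
4. The symbol above a non-accepting head is not $\ominus$.
5. If neither of two vertically adjacent symbols is $\ominus$, the upper one is obtained from the lower one and its two horizontal neighbors by one step of $M$.

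In rule 5, walls always persist, $\circ$ is first replaced by the ordinary blank, and halted heads stay in place. Other triples containing several heads are treated in any fixed way.

These rules constrain windows of width three and height two. Put $A=A_0^2$ and recode $y$ as $x(p)=(y(p),y(p+e_1))$. Let $W$ consist of the recodings of the windows that obey the rules. The legal labelings of the plane for $\mathcal T=(A,W)$ are then exactly the recodings of the maps $y$ that obey the rules.

For an input $\omega=\omega_1\dots\omega_m$, let $a_0,\dots,a_m\in A$ be the consecutive pairs of the word
$$\#\ \ (q_0,\omega_1)\ \ \omega_2\ \cdots\ \omega_m\ \ \circ,$$
where $q_0$ is the initial state. Say that $x$ *spells* $\omega$ if $x(i,0)=a_i$ for $0\le i\le m$.

**Lemma 4.** *If $\omega\in\mathrm{Acc}$, some periodic legal labeling spells $\omega$ and equals $(\ominus,\ominus)$ throughout row $-1$. If $\omega\in\mathrm{Rej}$, there is an $r\ge m$ such that no legal labeling of $D_r$ spells $\omega$.*

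*Proof.* Write an accepting computation as a rectangle, one configuration per row, wider than both the input and the visited tape. Pad the first row with $\circ$. Add a column of walls on the left, and then a row of separators on top. Repeating this rectangle in both directions obeys all five rules.

Now let $\omega\in\mathrm{Rej}$, and suppose that a legal labeling of the plane spells it. By rule 2, row zero contains the initial configuration, from the wall at the origin up to the next wall if there is one. Suppose that the same segment of row $j$ contains the $j$-th configuration. Its state is not accepting, so row $j+1$ has no separator, by rules 4 and 1. By rules 3 and 5, the walls persist, the head stays inside the segment, and row $j+1$ contains the next configuration. The rejecting state eventually appears, contradicting rule 3. König's lemma now gives the radius $r$. ∎

*Proof of Theorem 3.* Let $P_\omega$ be the path on $m+4$ distinct nodes associated, in order, with the points
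$$(1,0),\ (1,-1),\ (0,-1),\ (0,0),\ (1,0),\ (2,0),\ \dots,\ (m,0).$$
A node associated with $p$ has kind $p\bmod4$. The second component of its label is $a_i$ if $p=(i,0)$, and $(\ominus,\ominus)$ if $p$ is in row $-1$. The root is the node associated with $(0,0)$.

*Accepted inputs.* Let $\omega\in\mathrm{Acc}$, and unfold the periodic labeling of Lemma 4. The labels force every homomorphism from $P_\omega$ to $C_\sigma$ to project onto a translate of the displayed walk by an element of $4\mathbb Z^2$. Only the first and fifth nodes have the same projection, and the walk between them goes around a white square.

In $C_{\mathsf w}$ this walk closes, so $s_{\mathsf w}=0$ everywhere. In $C_{\mathsf b}$ it cannot close, as there are no white rings. The lift rooted above the origin is therefore injective, and $s_{\mathsf b}(0,0)=1$. By periodicity, $\Delta_N=\Omega(N^2)$. Proposition 3 shows that $\mathrm{Lin}(P_\omega,\ell)$ is unsolvable for all $\ell\ge m+4$, and that $P_\omega$ has infinite depth.

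*Rejected inputs.* Let $\omega\in\mathrm{Rej}$, take $r$ from Lemma 4, and put $\ell=\max\{r,m+4\}$. Consider nodes $(G,u)$ and $(H,v)$ with equal round-$\ell$ colors, at least one of which has a nonzero rooted count of $P_\omega$. Say that $u$ does. Then $u\cdot e_1^i$ carries the symbol $a_i$ for $0\le i\le m$.

If $u,v$ were opposed, Proposition 1(b) would give a legal labeling of $D_\ell$ that spells $\omega$, which is impossible. By Proposition 1(a), their rooted counts are equal. Thus the rooted count is a function of the round-$\ell$ color, and an $\ell$-layer GNN with sum readout counts $P_\omega$ on $\mathcal M$.

For (a), the set $\{\omega:\mathrm{depth}(P_\omega,\mathcal M)<\infty\}$ contains $\mathrm{Rej}$ and avoids $\mathrm{Acc}$, so it is undecidable.

For (b), suppose that $\mathrm{depth}(P_\omega,\mathcal M)\le b(|\omega|+4)$ for all $\omega\in\mathrm{Rej}$. Put $\ell_\omega=\max\{|\omega|+4,\,b(|\omega|+4)\}$. The set of $\omega$ for which $\mathrm{Lin}(P_\omega,\ell_\omega)$ is solvable is decidable. It contains $\mathrm{Rej}$ by Proposition 3(a), and it avoids $\mathrm{Acc}$ as shown above. This is a contradiction, so some rejected input gives the required path.

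For (c), fix any $\omega\in\mathrm{Acc}$. Proposition 3(c) gives the lower bound $\Omega(\log n)$ for $P_\omega$, and Proposition 2(b) gives the upper bound $O(\log n)$. ∎
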